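# Approximating an arbitrary hereditary induced-subgraph problem: order versus degree

Claude

*Autonomous unpublished manuscript*

#### Résumé

Pour toute propriété héréditaire de graphes, orientés ou non, le problème du sous-graphe induit de poids maximum admet un algorithme polynomial randomisé de rapport $\Omega(2^{c\sqrt{\log n}}/n)$, où $c>0$ dépend de la propriété. En revanche, sous l'hypothèse d'expansion des petits ensembles et si $\mathbf{NP}\not\subseteq\mathbf{BPTIME}(n^{O(\log\log n)})$, une propriété héréditaire reconnaissable en temps polynomial n'admet pas de rapport meilleur que $O(1/\Delta)$.

#### Abstract

Demange and Paschos improved approximation ratios for several hereditary induced-subgraph problems, in terms of the order $n$ and of the maximum degree $\Delta$. We ask how much of this progress is available for every hereditary property. In terms of $n$, we show that each hereditary property of graphs or digraphs admits a randomized polynomial time algorithm of ratio $\Omega(2^{c\sqrt{\log n}}/n)$ for the weighted problem, with $c>0$ depending on the property. The previous general ratio was $\Omega(\log n/n)$. The property may have infinitely many minimal obstructions and need not be decidable. In terms of $\Delta$, we give a polynomially recognizable hereditary property for which the trivial ratio $1/(\Delta+1)$ is optimal up to a constant factor. This second result assumes the Small-Set Expansion Hypothesis and $\mathbf{NP}\not\subseteq\mathbf{BPTIME}(n^{O(\log\log n)})$.

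**Keywords:** approximation algorithm, hereditary problem, induced subgraph, Erdős–Hajnal theorem, semidefinite programming, small-set expansion.

## 1 Introduction

### 1.1 The setting and the problems considered

Digraphs have no loops but may have opposite arcs, and a graph is regarded as a symmetric digraph. A property $\pi$ is *hereditary* if it is preserved by isomorphism and by vertex deletion. We assume that the one-vertex graph has $\pi$, since otherwise there is nothing to optimize. A vertex-set $S$ of the input $G=(V,E)$ is *feasible* if $G[S]$ has $\pi$.

- **Maximum induced subgraph ($\Pi$).** Find a feasible set of maximum size.
- **Maximum-weight induced subgraph (W$\Pi$).** Given positive vertex-weights, find a feasible set of maximum weight.
- **Minimum $\pi$-coloring.** Partition $V$ into as few feasible sets as possible.

Examples of $\Pi$ are independent set (IS), clique, maximum induced perfect subgraph and maximum induced acyclic subdigraph.

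A PTAA is here a randomized polynomial time algorithm which always returns a feasible solution and attains its ratio with probability at least $2/3$. Repetition amplifies this probability. Ratios of maximization problems are at most 1. We write $n=|V|$ and denote the maximum degree by $\Delta$. Logarithms are binary, $y_+=\max\{y,0\}$ and $y_-=(-y)_+$. The property is fixed, and constants may depend on it.

### 1.2 Earlier work and main contributions

Demange and Paschos [5] reduce W$\Pi$ to $\Pi$ for every hereditary property, at a logarithmic cost. They then improve on ratios of order $1/\Delta$ for three particular properties: independent set, clique and $l$-colorability. This suggests a question. *Is an arbitrary weighted hereditary problem as well approximated as independent set?*

In terms of $n$, the best general ratio we know of is Halldórsson's $\Omega(\log n/n)$ [10], for polynomially recognizable properties. It becomes $\Omega((\log n/\log\log n)^2/n)$ if $\pi$ fails for some clique or independent set. For IS, Feige [7] obtains $\Omega(\log^3n/(n(\log\log n)^2))$. Lovett [15] records this as the best polynomial time ratio, and uses additive combinatorics to give a new IS-algorithm running in time $n^{O((\log n)^{1/3})}$. On the negative side, no non-trivial hereditary graph-problem has ratio $n^{\epsilon-1}$ unless $\mathbf{NP}=\mathbf{ZPP}$ [8]. For IS, ratio $2^{(\log n)^{3/4+\epsilon}}/n$ would give randomized quasi-polynomial algorithms for $\mathbf{NP}$ [13].

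Our first result (theorem 3) is ratio $\Omega(2^{c\sqrt{\log n}}/n)$ for every W$\Pi$, on graphs and digraphs. It rests on a robust algorithmic form of the Erdős–Hajnal theorem [6]. In the case of graphs, if an unknown set of $n/2^{c\sqrt{\log n}}$ vertices has no induced copy of a fixed graph, we find a clique or an independent set of size $2^{\Omega(\sqrt{\log n})}$ (corollary 1).

The difficulty is that $\pi$ need not be described by finitely many obstructions. One could first look for $2^{\Omega(\sqrt{\log n})}$ vertices avoiding one obstruction, and then apply [6], or its improvement [4], inside that set. This would leave only $2^{(\log n)^{1/4+o(1)}}$ vertices. We interleave the search for the hidden set with the Ramsey-type construction, so that their costs add.

In terms of $\Delta$, Halldórsson and Lau [11] obtain a ratio of about $3/\Delta$ for hereditary problems. For IS and fixed $\Delta$, one can reach $\log^2\Delta/\Delta$ up to powers of $\log\log\Delta$ [2]. Our second result (theorem 5) shows, under the two assumptions in the abstract, that for some polynomially recognizable property no ratio $\omega(1/\Delta)$ is possible.

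Several ingredients are borrowed.

- Greedy embedding and recursion on nearly pure pairs come from [6].
- Deleting sets that contain little of the optimum comes from [3, 7].
- The odd-moment argument of lemma 3 adapts the positivity step of Kelley and Meka [12]. The idea of bringing additive combinatorics to these problems is Lovett's [15].
- Section 5 uses edge sampling as in [14, 18], and line graphs of graphs of large girth as in [1].

Section 2 removes the weights. Sections 3 and 4 prove the first result, section 5 proves the second, and section 6 treats coloring.

## 2 From unweighted ratios to weighted ones

For ratios close to $1/n$, the logarithmic loss of [5] can be avoided, because the weight classes cannot all have order $n$.

**Theorem 1.** *Let $g$ be non-decreasing, with $0<g(x)\le x$ for $x\ge1$. A PTAA of ratio $g(n)/n$ for $\Pi$ yields a PTAA of ratio $g(\sqrt n)/(4n)$ for W$\Pi$.*

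**Proof.** For $i\ge1$, set $V^{(i)}=\{v:w_{\max}/2^i<w_v\le w_{\max}/2^{i-1}\}$ and $n_i=|V^{(i)}|$. Run the PTAA on each non-empty class, repeating it $O(\log n)$ times. Return the heaviest set found, or a heaviest vertex if that is better.

Let an optimal solution have weight $\beta$, of which $\beta_i$ lies in $V^{(i)}$. The classes with $n_i<\sqrt n$ weigh at most $2\sqrt n\,w_{\max}$ in all. If they carry half of $\beta$, a heaviest vertex has ratio at least $1/(4\sqrt n)\ge g(\sqrt n)/(4n)$. Otherwise, some class with $n_i\ge\sqrt n$ has $\beta_i/n_i\ge\beta/(2n)$. The set found in that class weighs at least $g(\sqrt n)\beta_i/(2n_i)$. ∎

## 3 Towards a structured pair or a denser solution

The *color* $\kappa(u,v)$ of an ordered pair of distinct vertices records which of the arcs $uv$ and $vu$ are present. A *palette* is a subset $P$ of the four colors. A *$P$-sequence* is a sequence of distinct vertices $x_1,x_2,\dots$ with $\kappa(x_i,x_j)\in P$ whenever $i<j$. Call $P$ *safe* if every digraph whose vertices can be ordered as a $P$-sequence has $\pi$.

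An unsafe palette is non-empty, so a $P$-sequence violating $\pi$ can be lengthened at will. We may therefore fix an integer $h\ge2$ and, for each unsafe $P$, a $P$-sequence $H_P$ of length $h$ violating $\pi$. A tuple of $V^h$ is *forbidden* if its coordinates are distinct and form an infeasible set. The algorithm uses only finitely much information about $\pi$: the safe palettes and the $h$-vertex digraphs violating it.

**Definition 1.** A non-empty set $U$ is *$\alpha$-rich* if it has a feasible subset of size at least $\alpha|U|$. An *$\epsilon$-pair* consists of disjoint non-empty sets $A,B$ and a safe palette $P$ such that each $u\in A$ has $\kappa(u,v)\notin P$ for at most $\epsilon|B|$ vertices $v\in B$.

### 3.1 Sets with few forbidden tuples

**Lemma 1.** *Let $P$ be unsafe, let $0<\xi\le1/(2h)$, and let $C_1,\dots,C_h$ be disjoint non-empty sets. Suppose that less than a fraction $\xi^{h^2}$ of $C_1\times\dots\times C_h$ is forbidden. One can find in polynomial time indices $i<j$, a color $\gamma\in P$, and subsets $A\subseteq C_i$ and $B\subseteq C_j$ of relative size at least $\xi^h$, such that $\gamma$ has density at most $\xi$ in $A\times B$.*

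**Proof.** We explore a tree of partial embeddings of $H_P$. At a node $(x_1,\dots,x_{i-1})$, and for $j\ge i$, let $C'_j$ consist of the vertices of $C_j$ joined to $x_1,\dots,x_{i-1}$ as $H_P$ prescribes. We maintain $|C'_j|\ge\xi^{i-1}|C_j|$.

Call $u\in C'_i$ *bad for* $j>i$ if it has the prescribed color towards fewer than $\xi|C'_j|$ vertices of $C'_j$. If at least $\xi|C'_i|$ vertices are bad for some $j$, return them as $A$, with $B=C'_j$. Otherwise at least $|C'_i|/2\ge\xi^h|C_i|$ vertices are bad for no $j$, and these give the children of the node.

If nothing were returned, the tree would have at least $\xi^{h^2}\prod_i|C_i|$ leaves, all forbidden. This contradicts the hypothesis. The tree has $O(n^h)$ nodes. ∎

**Lemma 2.** *There is an integer constant $a\ge h$ with the following property. Let $0<\epsilon\le1/a$ and $|U|\ge a$. If less than a fraction $\epsilon^a$ of $U^h$ is forbidden, one can find in polynomial time an $\epsilon$-pair in $U$ with $|A|,|B|\ge\epsilon^a|U|$.*

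**Proof.** By Ramsey's theorem, choose $t$ such that every assignment of palettes to the pairs of $\{1,\dots,t\}$ is constant on the pairs of some $h$ indices. Set
$$T=2t^2,\qquad e_s=(4h)^{T+1-s}\quad(1\le s\le T),\qquad a=3h^2e_1.$$
Take disjoint blocks $V_1,\dots,V_t\subseteq U$ of size at least $|U|/(2t)\ge\epsilon|U|$. Give each pair $i<j$ the full palette $P_{ij}$.

At step $s$, find $h$ indices whose pairs all have the same palette $P$. Stop if $P$ is safe. Otherwise apply lemma 1 to these blocks, in increasing order, with $\xi=\epsilon^{e_s}$. Replace the two blocks concerned by $A$ and $B$, and remove $\gamma$ from the palette of their pair. Fewer than $T$ colors can be removed, so the process stops.

Every block keeps size at least $\epsilon^{1+h\sum_se_s}|U|\ge\epsilon^{2he_1}|U|$. Hence less than a fraction $\epsilon^{a-2h^2e_1}=\epsilon^{h^2e_1}$ of any product of $h$ blocks is forbidden, and lemma 1 always applies.

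Suppose that $\gamma$ leaves $P_{ij}$ at step $s$. Since $2h\sum_{s'>s}e_{s'}\le4e_s/7$, later steps multiply $|V_i||V_j|$ by at least $\epsilon^{4e_s/7}$. The final density of $\gamma$ in $V_i\times V_j$ is thus at most $\epsilon^{3e_s/7}\le\epsilon^3$.

At the end, take $i<j$ with $P_{ij}$ safe. Colors outside $P_{ij}$ have density at most $4\epsilon^3\le\epsilon/2$ in $V_i\times V_j$. By Markov's inequality, at least half of $V_i$ forms an $\epsilon$-pair with $V_j$. ∎

### 3.2 A semidefinite relaxation

Set $b=6^{-h}/4$, and fix a rational $\theta>1$ with $\theta^{2h}\le1+b/2$. Let $m\le\log n$ be an integer larger than a suitable constant, and set
$$\epsilon=2^{-m},\qquad q=2am+1,\qquad\delta=2^{-(3h+7)q},\qquad\zeta=\delta^2.$$
Thus $q$ is odd and $\zeta=2^{-\Theta(m)}$.

Fix $U\subseteq V$ with $|U|\ge2a$. Unless otherwise stated, expectations are over uniform tuples of $U$. A point $f$ of the convex set $\mathcal K$ consists of:

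- a non-negative function $f_1$ on $U$ with $\mathbb Ef_1=1$;
- for each $x\in U^i$, $0\le i\le h-2$, a symmetric positive semidefinite $U\times U$ matrix $Z_x$ of trace at most $n^{h+1}$.

Set $f_0=1$, and define functions $f_i$ on $U^i$, for $i\le h$, by
$$f_{i+2}(x,u,v)=Z_x(u,v)+f_{i+1}(x,u)+f_{i+1}(x,v)-f_i(x).\tag{1}$$
They depend affinely on the point, and $|f_i|\le4^in^{h+1}$.

A non-empty set $S\subseteq U$ of size $\alpha|U|$ gives a point of $\mathcal K$. Indeed, with $\varphi=\mathbf 1_S/\alpha$, equation (1) is satisfied by
$$f_i(x)=\varphi(x_1)\cdots\varphi(x_i),\qquad Z_x(u,v)=f_i(x)(\varphi(u)-1)(\varphi(v)-1).\tag{2}$$

Let $F$ be the set of forbidden tuples, and choose $J=O(\log n)$ with $\theta^J\ge4^hn^{h+1}$. Let $M$ range over families of functions $M_0:U^h\to[0,1]$ and $M_{ij}:U^i\to[0,1]$. Define
$$L(f,M)=\delta^{-1}\mathbb E[M_0\mathbf 1_Ff_h]+\sum_{i=1}^h\sum_{j=1}^J\delta^{-j}\,\mathbb E[M_{ij}(f_i-\theta^{ij})],$$
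$$\Phi(f)=\max_ML(f,M)=\delta^{-1}\mathbb E[\mathbf 1_F(f_h)_+]+\sum_{i,j}\delta^{-j}\,\mathbb E(f_i-\theta^{ij})_+,$$
and $\Psi(M)=\min_{f\in\mathcal K}L(f,M)$.

**Lemma 3.** *From $f\in\mathcal K$ with $\Phi(f)\le2$, one can compute in polynomial time an $\epsilon$-pair in $U$ with $|A|,|B|\ge\zeta|U|$.*

**Proof.** For $1\le i\le h$ and all $j\ge1$, Markov's inequality gives $\Pr[f_i>\theta^{i(j+1)}]\le2\delta^j/(\theta-1)$. As $\theta^h\le2$ and $m$ is large,
$$\mathbb E\big[f_i^q\,\mathbf 1_{f_i>\theta^{2i}}\big]\le\sum_{j\ge1}2^{(j+2)q}\frac{2\delta^j}{\theta-1}\le\frac{4\cdot2^{3q}\delta}{\theta-1}\le2^{-h}(b/2)^q.$$
Put $g_i=f_i-1$, so that $(g_i)_+\le b/2+f_i\mathbf 1_{f_i>\theta^{2i}}$. For any $U'\subseteq U$ with $|U'|\ge|U|/2$, it follows that
$$\|(g_i)_+\|_q\le b,\tag{3}$$
where the norm refers to the uniform probability on tuples of $U'$.

Taking $U'=U$ gives $\mathbb E(g_1)_-=\mathbb E(g_1)_+\le b$. So the set $U'=\{u:g_1(u)\ge-2b\}$ contains at least half of $U$. From now on norms refer to this $U'$. Write $s_i=\|g_i\|_q$. Then $s_0=0$ and $s_1\le3b$.

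By the Schur product theorem, the entrywise $q$th power of $Z_x$ is positive semidefinite. Its entries on $U'\times U'$ therefore have a non-negative sum. Regard $Z$ as a function of $(x,u,v)\in U'^{\,i+2}$. Since $q$ is odd, averaging over $x$ gives $\|Z_-\|_q\le\|Z_+\|_q$.

Equation (1) also holds with $g$ in place of $f$. Together with (3), it yields
$$\|Z_+\|_q\le b+2s_{i+1}+s_i,\qquad\|(g_{i+2})_-\|_q\le\|Z_-\|_q+2s_{i+1}+s_i.$$
Hence $s_{i+2}\le2b+4s_{i+1}+2s_i$. By induction $s_i\le6^ib$, so $s_h\le1/4$.

Consequently $f_h\le1/2$ on at most a fraction $2^{-q}$ of $U'^h$. By the first term of $\Phi$, the forbidden tuples with $f_h>1/2$ form at most a fraction $2^{h+2}\delta\le2^{-q}$ of $U'^h$. In all, at most a fraction $2^{1-q}<\epsilon^a$ of $U'^h$ is forbidden. Lemma 2, applied to $U'$, gives an $\epsilon$-pair with sides of size at least $\epsilon^a|U|/2\ge\zeta|U|$. ∎

Given $M$ and $1\le j\le J$, define a random set $W_j\subseteq U$ as follows. Choose uniformly a pair $(i,l)$ with $1\le l\le i\le h$, a tuple $x\in U^i$ and a threshold $t\in[0,1]$. Let
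$$W_j=\{u\in U:M_{ij}(x_1,\dots,x_{l-1},u,x_{l+1},\dots,x_i)>t\}.$$
For $j>J$, set $W_j=\emptyset$.

**Lemma 4.** *Suppose that $\Psi(M)\ge1$ and that $U$ is $\alpha$-rich, with $\alpha\ge\epsilon^2$. For some $j\ge1$, with probability at least $\zeta^j$, the set $W_j$ is $\theta^j\alpha$-rich and has at least $\zeta^j|U|$ vertices.*

**Proof.** By increasing $\alpha$, we may assume that some feasible $S\subseteq U$ has size exactly $\alpha|U|$. Its point (2) has $f_h=0$ on $F$, and $L(f,M)\ge1$. So some term $(i,j)$ of the double sum is at least $2^{-j}/h$. With $\beta=\theta^j\alpha$, this gives
$$\mathbb E[M_{ij}(\mathbf 1_{S^i}-\beta^i)]\ge\alpha^h(\delta/2)^j/h.\tag{4}$$
In particular $\beta<1$. We have the telescoping identity
$$\mathbf 1_{S^i}(x)-\beta^i=\sum_{l=1}^i\Big(\beta^{i-l}\prod_{k<l}\mathbf 1_S(x_k)\Big)(\mathbf 1_S(x_l)-\beta).$$
The first factor of the $l$th term lies in $[0,1]$ and does not depend on $x_l$. Some $l$ contributes at least $\alpha^h(\delta/2)^j/h^2$ to (4).

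Let $Y=(|S\cap W_j|-\beta|W_j|)_+/|U|$. The pair $(i,l)$ is chosen with probability at least $h^{-2}$, and $M_{ij}(x)=\Pr_t[M_{ij}(x)>t]$. Since $\alpha^h\ge2^{-2hm}\ge4h^4\delta$, we obtain
$$\mathbb EY\ge\alpha^h(\delta/2)^j/h^4\ge2\zeta^j.$$
As $0\le Y\le1$, we have $Y\ge\zeta^j$ with probability at least $\zeta^j$. This event implies both conclusions. ∎

By the minimax theorem, $\min\Phi=\max\Psi$. The set $\mathcal K$ is a product of a simplex and of positive semidefinite cones truncated by a trace bound, and $M$ ranges over a cube. Evaluating $\Psi$ amounts to computing smallest eigenvalues. All data have polynomial size, and both domains have explicit relative interior points. The ellipsoid method [9] therefore finds, in polynomial time, rational $f$ and $M$ that are optimal within $1/4$. Either $\Phi(f)\le2$, or else $\Psi(M)\ge1$. The following proposition summarizes the section.

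**Proposition 1.** *Given $U$ with $|U|\ge2a$, one can compute in polynomial time either*

1. *an $\epsilon$-pair in $U$ with $|A|,|B|\ge\zeta|U|$, or*
2. *polynomial time samplers of sets $W_j\subseteq U$ which satisfy the conclusion of lemma 4 whenever $U$ is $\alpha$-rich and $\alpha\ge\epsilon^2$.*

## 4 Ratios in terms of the order

### 4.1 The algorithm

A *0-tree* is a single vertex. A *$d$-tree* is the concatenation $XY$ of two disjoint $(d-1)$-trees, together with a safe palette containing $\kappa(u,v)$ for all $u\in X$ and $v\in Y$. It has $2^d$ vertices.

**Lemma 5.** *From a $d$-tree one can extract, in polynomial time, a $P$-sequence of length at least $2^{d/16}$ with $P$ safe.*

**Proof.** For each safe $P$, construct a $P$-sequence recursively. At a leaf, take its vertex. At a node with palette $P$, concatenate the sequences of the two children. At any other node, keep the longer one. The product of the lengths over all safe palettes is then at least the sum of the corresponding products at the two children. At the root it is at least $2^d$, and there are at most 16 palettes. ∎

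The algorithm below returns a $d$-tree in $U$, or fails. It is meant to succeed when $U$ is $\theta^{-\ell}$-rich. An OUTPUT instruction ends the current call.

```
BEGIN (*TREE(U,ℓ,d)*)
  IF d = 0 THEN OUTPUT any vertex of U FI
  R ← U;
  WHILE |R| ≥ 2ζ|U| DO
    apply proposition 1 to R;
    IF it returns an ε-pair (A,B) with palette P THEN
      X ← TREE(A, ℓ+1, d−1);
      IF X = FAIL THEN R ← R \ A
      ELSE
        B' ← {v ∈ B : κ(u,v) ∈ P for all u ∈ X};
        Y ← TREE(B', ℓ+1, d−1);
        IF Y = FAIL THEN R ← R \ B' ELSE OUTPUT XY FI
      FI
    ELSE
      for j = 1,...,ℓ, draw ζ^(−2j) independent copies of W_j;
      FOR every drawn W_j with |W_j| ≥ ζ^j |R| DO
        X ← TREE(W_j, ℓ−j, d);
        IF X ≠ FAIL THEN OUTPUT X FI
      OD
      OUTPUT FAIL
    FI
  OD
  OUTPUT FAIL;
END. (*TREE*)
```

The initial call is $\mathtt{TREE}(V,\ell_0,m)$, with $\ell_0=\lceil m/\log\theta\rceil$. The *rank* of a call is $r=\ell+2d$, so the initial rank $r_0$ is $O(m)$. For large $n$, take $m=\lfloor c_0\sqrt{\log n}\rfloor$, with $c_0>0$ so small that
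$$n\ge\zeta^{-2(r_0+1)}.\tag{5}$$
This is possible because the right-hand side is $2^{O(m^2)}$.

**Lemma 6.** *Every call of rank $r$ has $|U|\ge\zeta^{-2(r+1)}$. There are at most $n^2$ calls, and the total time is polynomial.*

**Proof.** Since $|X|=2^{d-1}\le1/(2\epsilon)$, we have $|B'|\ge|B|/2$. So $A$ and $B'$ have size at least $\zeta^2|U|$, and their calls have rank $r-1$. A call on $W_j$ has rank $r-j$, and $|W_j|\ge\zeta^{2j}|U|$. The size bound now follows from (5). In particular $|R|\ge2/\zeta\ge2a$ whenever proposition 1 is used.

Each deletion removes at least $\zeta^2|U|$ vertices, so the loop runs at most $\zeta^{-2}$ times. A call of rank $r$ thus makes at most $3\zeta^{-2j}$ direct calls of rank $r-j$. By induction, its recursion tree has at most
$$1+\sum_{j=1}^r3\zeta^{-2j}(4\zeta^{-2})^{r-j}\le(4\zeta^{-2})^r$$
nodes. By (5), this is at most $n^2$, and each call does polynomial work of its own. ∎

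**Lemma 7.** *If $V$ is $2^{-m}$-rich, the initial call succeeds with probability $1-o(1)$.*

**Proof.** The sum $\ell+d$ never increases, so $\ell\le\ell_0+m$. Hence $\theta^{-\ell}\ge2^{-m}\theta^{-m-1}\ge\epsilon^2$ in every call.

Say that a call is *unlucky* if it draws its samples while $R$ is $\theta^{-\ell}$-rich, but no drawn $W_j$ is both $\theta^{j-\ell}$-rich and of size at least $\zeta^j|R|$. The index $j$ given by lemma 4 is at most $\ell$, since densities cannot exceed 1. A call is therefore unlucky with conditional probability at most $(1-\zeta^j)^{\zeta^{-2j}}\le e^{-1/\zeta}$. The probability that some call is unlucky is at most $n^2e^{-1/\zeta}=o(1)$.

Assume that no call is unlucky. We show by induction on the rank that a call on a $\theta^{-\ell}$-rich set succeeds. This is clear if $d=0$. Otherwise put $\alpha=\theta^{-\ell}$, and let $S\subseteq U$ be feasible with $|S|\ge\alpha|U|$. By induction, no deleted set is $(\alpha/\theta)$-rich. So at all times
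$$|S\cap R|\ge\alpha|U|-\frac\alpha\theta\,(|U|-|R|)\ge\max\{\alpha|R|,\ \alpha(1-1/\theta)|U|\}.$$
As $\alpha(1-1/\theta)\ge2\zeta$, the loop condition never fails, and $R$ remains $\alpha$-rich. Unless the call outputs some $XY$, it therefore reaches the sampling branch. There, one of the drawn sets is large enough and $\theta^{j-\ell}$-rich, and the call on it succeeds by induction.

Finally, $V$ is $\theta^{-\ell_0}$-rich by the choice of $\ell_0$. ∎

Lemmata 5, 6 and 7 give the following.

**Theorem 2.** *For every hereditary property of digraphs there are $c_0>0$ and a randomized polynomial time algorithm with the following guarantee, where $m=\lfloor c_0\sqrt{\log n}\rfloor$. If $G$ has a feasible set of size at least $n/2^m$, then with probability $1-o(1)$ the algorithm returns a $P$-sequence of length at least $2^{m/16}$ with $P$ safe.*

Consider the property "is a graph with no induced copy of $H$". A safe palette contains no asymmetric color, and cannot contain both symmetric ones. The output is then a clique or an independent set.

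**Corollary 1.** *For every graph $H$ there is $c>0$ such that the following holds for large $n$. If a graph of order $n$ has $n/2^{c\sqrt{\log n}}$ vertices spanning no induced copy of $H$, then a clique or an independent set of size $2^{c\sqrt{\log n}}$ can be found in randomized polynomial time.*

### 4.2 The main result

Run the algorithm of theorem 2, and return a single vertex if it fails or if $n$ is small. The output is always feasible. If the optimum is at least $n/2^m$, the ratio is at least $2^{m/16}/n$ with probability $1-o(1)$. Otherwise a single vertex already has ratio at least $2^m/n$. Theorem 1 now restores the weights.

**Theorem 3.** *For every hereditary property of graphs or digraphs there is $c>0$ such that W$\Pi$ has a randomized polynomial time algorithm of ratio*
$$\Omega\Big(2^{c\sqrt{\log n}}\big/n\Big).$$

## 5 Ratios in terms of the maximum degree

In this section the input is an undirected graph.

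### 5.1 What every property allows

If all edgeless graphs have $\pi$, the heaviest class of a greedy coloring has ratio $1/(\Delta+1)$.

Suppose instead that the edgeless graph of order $k$ violates $\pi$. A maximal independent subset of a feasible set then has fewer than $k$ vertices, and dominates that set. So it suffices to apply theorem 3 to every union of fewer than $k$ closed neighborhoods. Each such union has order at most $k(\Delta+1)$. This extends the reduction for cliques in [5].

**Corollary 2.** *If $\pi$ fails for some edgeless graph, W$\Pi$ has a PTAA of ratio $\Omega(2^{c\sqrt{\log\Delta}}/\Delta)$ for some $c>0$.*

Thus every hereditary problem has ratio $\Omega(1/\Delta)$.

### 5.2 A property which allows nothing more

A *hole* is an induced cycle of length at least 4.

**Definition 2.** A graph has property $\pi^*$ if, for every integer $i\ge1$, no connected component with more than $2^{i!}$ vertices contains a hole of length at most $3\cdot i!$.

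This property is hereditary. It is also polynomially recognizable. Indeed, a shortest hole is found by computing, for each induced path $uvw$, a shortest $u$–$w$ path avoiding $v$ and its other neighbors.

A hereditary property cannot bound the size of components in terms of the order of the input. The lengths of holes do this indirectly: on our instances, a solution with large components will have to be sparse.

View an edge-weighted graph on $V_0$ as a symmetric probability distribution $\nu$ on $V_0\times V_0$, with positive marginal $\mu$. The expansion of a set $S$ is $1-\nu(S\times S)/\mu(S)$. The *Small-Set Expansion Hypothesis* (SSEH) [16] states that for every $\eta>0$ there is $\delta'>0$ for which it is NP-hard to distinguish two kinds of regular graphs: those with a set of measure $\delta'$ and expansion at most $\eta$, and those in which all sets of that measure have expansion at least $1-\eta$.

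**Theorem 4.** ([17]) *Assume SSEH. There is $\sigma\in(0,1)$ such that, for every fixed integer $k\ge2$, it is NP-hard to distinguish the following cases.*

- *Yes: $V_0$ has a partition into sets $S_1,\dots,S_k$ of measure $1/k$ with $\sum_l\nu(S_l\times S_l)\ge1/2$.*
- *No: $\nu(S\times S)\le\mu(S)^{1+\sigma}+k^{-2}$ for every $S\subseteq V_0$.*

This is the main theorem of [17], with its noise parameter fixed to a small constant and its additive error set to $k^{-2}$. The No case is stated there through Gaussian noise stability at a correlation $\rho<1$. By hypercontractivity, that stability is at most $\mu(S)^{2/(1+\rho)}$.

**Theorem 5.** *Assume SSEH and $\mathbf{NP}\not\subseteq\mathbf{BPTIME}(n^{O(\log\log n)})$. There is an absolute constant $C$ such that, for every fixed $\Delta$, the unweighted problem $\Pi^*$ has no PTAA of ratio $C/\Delta$ on graphs of maximum degree at most $\Delta$.*

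**Proof.** Set $K=\lceil20/\sigma\rceil$ and $C=10^4(K+4)$. We may assume $\Delta\ge C$. Let $D=\lfloor\Delta/1000\rfloor$, and fix $k\ge2^D$ sufficiently large in terms of $D$ and $\sigma$.

Take an instance of theorem 4 of length $s$, with $s$ large. Let $i$ be the least integer such that $R=2^{i!}\ge s^{10}$. Then $i\to\infty$ with $s$, $i=O(\log\log s)$ and $R\le s^{10i}$. Set $N=\lfloor kR/(2D)\rfloor$ and $g=3(i-1)!$.

*Construction.* Replace each $u\in V_0$ by $\lceil\mu(u)N\rceil$ clones which share its measure equally. There are at most $2N$ clones, each of measure at most $1/N$. Draw $DN$ independent edges, each by sampling $(u,v)$ from $\nu$ and then, independently, a uniform clone of each end.

Delete all edges at clones of degree greater than $500D$. Also delete all edges on cycles of length at most $g$, including loops and parallel edges. Let $X$ be the remaining graph, and let $G$ be its line graph. Then $G$ has maximum degree at most $\Delta$. The holes of $G$ correspond to the cycles of $X$, with the same lengths.

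*Few edges are deleted.* At either end of a given edge, the expected number of ends of other edges is at most $2D$. So the edge is deleted for its degree with probability at most $4/499$. By Markov's inequality, with probability at least $14/15$, at most $DN/8$ edges are deleted in this way.

Let $Q(u,v)=\nu(u,v)/\mu(u)$, a stochastic matrix. Consider sequences of $t$ distinct drawn edges, with orientations, that form a closed walk. Summing over the clones visited, their expected number is at most
$$(2DN)^tN^{-t}\,\mathrm{Tr}(Q^t)\le s(2D)^t.$$
The expected number of edges on short cycles is thus at most $2s(2D)^g\le R^{1/10+o(1)}=o(N)$.

*The Yes case.* By Chernoff's bound, with probability $1-o(1)$, at least $0.45DN$ drawn edges lie inside the cloned parts, and each part contains at most $2DN/k\le R$ of them. With probability at least $0.9$, at least $DN/4$ of these edges also survive in $X$. They induce a subgraph of $G$ whose components have at most $2^{i!}$ vertices and whose holes are longer than $3(i-1)!$. This subgraph has $\pi^*$.

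*The No case.* Put $\tau=3D/k$. Call a partition of the clones *fine* if it has at most $k$ classes, each of measure at most $2\tau$.

Fix a fine partition and one of its classes. Let $\varphi(u)$ be the fraction of the clones of $u$ in that class. Set $\lambda=k^{-\sigma/4}$ and $S=\{u:\varphi(u)>\lambda\}$. Then $\mu(S)\le2\tau/\lambda$, and
$$\varphi(u)\varphi(v)\le\mathbf 1_S(u)\mathbf 1_S(v)+\lambda\varphi(u)+\lambda\varphi(v).$$
Summing over the classes, a drawn edge lies inside a class with probability at most
$$k\big((2\tau/\lambda)^{1+\sigma}+k^{-2}\big)+2\lambda\le36D^2k^{-\sigma/2}+k^{-1}+2k^{-\sigma/4}\le k^{-\sigma/5}.$$
There are at most $k^{2N}$ fine partitions. The probability that one of them has at least $KN$ drawn edges inside its classes is therefore at most
$$k^{2N}\,2^{DN}\,k^{-\sigma KN/5}\le k^{-N}.$$
Suppose that this does not happen. View a feasible set of $G$ as a subgraph $X'$ of $X$.

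A component of $X'$ with at most $R$ edges has measure at most $(R+1)/N\le\tau$. Group these components, and all other clones taken singly, into classes, closing a class as soon as its measure reaches $\tau$. This gives a fine partition. So these components have at most $KN$ edges in all.

By $\pi^*$, a component of $X'$ with more than $R$ edges has no cycle of length at most $3\log R$. On the other hand, a graph with $v\le2N$ vertices and at least $2v$ edges has a subgraph of minimum degree at least 3. It therefore has a cycle of length at most $2\log(2N)+2<3\log R$. So the large components have at most $4N$ edges in all.

*Conclusion.* The optimum is at least $DN/4$ in the Yes case, with probability at least $0.9$. It is at most $(K+4)N$ in the No case, with probability $1-o(1)$. Since $C/\Delta>4(K+4)/D$, a PTAA of ratio $C/\Delta$ would distinguish the two cases in randomized time $s^{O(\log\log s)}$. ∎

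All edgeless graphs have $\pi^*$. Under the assumptions of theorem 5, the best ratio for $\Pi^*$, with or without weights, is therefore $\Theta(1/\Delta)$.

## 6 Minimum $\pi$-coloring

Let $\chi_\pi$ be the least number of feasible sets partitioning $V$. While the set $U$ of uncolored vertices has size at least $\sqrt n$, apply theorem 3 to $G[U]$, with $O(\log n)$ repetitions, and give the best output a new color. Since $U$ is $(1/\chi_\pi)$-rich, this output has $\Omega(2^{c\sqrt{(\log n)/2}}/\chi_\pi)$ vertices. Give each of the remaining vertices its own color. Altogether $O(\chi_\pi n/2^{c\sqrt{(\log n)/2}})+\sqrt n$ colors are used.

**Corollary 3.** *For every hereditary property of graphs or digraphs, minimum $\pi$-coloring has a PTAA of ratio $O(n/2^{c\sqrt{\log n}})$ for some $c>0$. This applies in particular to partitioning a digraph into induced acyclic subdigraphs.*
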